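# Asymptotic normality of tensor sliced inverse regression in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor sliced inverse regression (SIR) reduces all modes of a tensor predictor at once. Its distribution theory has been confined to fixed dimensions. We study its standardized form, Kronecker tensor SIR, taken at the global optimum of its criterion. We assume fixed order and reduced dimensions, mode-wise linearity, signal and mode covariances bounded below, and slices that approximate the inverse mean. The predictor is sub-Gaussian up to a random scale with slightly more than four moments. No Kronecker covariance or smoothness is needed. Let $p$ be the largest mode dimension, $u$ the number of entries, and $c\to\infty$ the minimum slice size. We prove that linear forms of the estimator are asymptotically normal at rate $\sqrt n$ when $p+p^3/u+p^2/c=o(n)$, without sample splitting or bias correction. For binary responses this condition cannot be weakened. When $u\ge p^2$, its last term is sharp up to a logarithmic factor. We also show that the limit theorem of Ding and Cook for unstandardized tensor SIR fails for the slice sizes stated there, and we prove a corrected version under $p^2+\sqrt n=o(c)$.

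*AMS subject classifications:* 62B05, 62E20, 62H12

*Keywords:* Sufficient dimension reduction; Sliced inverse regression; Central tensor subspace; Diverging dimension; Lindeberg method

## 1. Introduction

Sliced inverse regression, due to Li [13], looks for a few linear combinations of a predictor that carry all its information about a response $Y$. It finds them from the means of the predictor within slices of $Y$. For vector predictors of fixed dimension, asymptotic normality goes back to Hsing and Carroll [7] and Zhu and Ng [25]. Zhu et al. [24] and Lin et al. [15,16] studied consistency and rates in growing dimension.

For a predictor $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_m}$ it is natural to reduce each mode separately. Li et al. [12] introduced this idea as dimension folding, and Pfeiffer et al. [18] developed it for longitudinal data. Ding and Cook [5] proposed tensor SIR, together with a standardized variant called tensor SIR-K. Their main result, Theorems 1 and 2 of [5], asserts the asymptotic normality of tensor SIR. It requires fixed dimensions, regularity of the inverse regression curve, and equal slices of size $O(n^\tau)$ for some $\tau<1/2$. It does not address the situation that motivates the method, in which $u=\prod_kp_k$ is much larger than $n$.

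In this paper we determine how large the tensor may be. Let $p=\max_kp_k$, let $c\to\infty$ be a lower bound for the slice sizes, and put
$$N=p+\frac{p^3}{u}+\frac{p^2}{c}.$$
We keep the order and the reduced dimensions fixed, and use the linearity condition of [5] together with the tail, slicing and signal assumptions of Section 3.1. The results are as follows.

(i) Tensor SIR-K is asymptotically normal when $N=o(n)$, whether or not the covariance has a Kronecker structure. In fixed dimension, only $c\to\infty$ is needed. If $u\ge p^2$ and $c$ is of order $n$, the condition is $p=o(n)$, so $u$ can be almost $n^m$. For a vector it is $p=o(\sqrt n)$.

(ii) For binary responses, the condition cannot be weakened for any shape of the tensor. For continuous responses and $u\ge p^2$, the term $p^2/c$ is sharp up to a logarithmic factor.

(iii) Theorems 1 and 2 of [5] are false as stated, because unstandardized tensor SIR has a bias of order $1/c$. We prove a version for the estimated subspaces under $p^2+\sqrt n=o(c)$, and show that neither exponent can be improved.

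Result (i) does not follow from a bound on the Taylor remainder, which has order $p/n$ and may far exceed $n^{-1/2}$. Instead we use a reflection of one mode. It changes the sign of the estimation error, but by linearity it preserves the first two conditional moments of the predictor. Reflecting the observations one at a time shows that the remainder has a negligible mean.

Section 2 reviews the model and the estimators. Section 3 gives the large sample properties, and Section 4 shows their limits. Section 5 relates them to other work, and Section 6 is a discussion. Proofs are in the Appendix.

## 2. Tensor SIR

### 2.1. A review of the model

As in [5], the predictor has mean zero. Write $\mathbf X_{(k)}$ for its $k$-th unfolding, $\times_k$ for the $k$-th mode product, and $u_{-k}=u/p_k$. We use $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|$ for the Euclidean or operator norm. Define
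$$S_k=u_{-k}^{-1}\mathbf X_{(k)}\mathbf X_{(k)}^T,\qquad \Omega_k=\mathrm E(S_k).$$
The factor $u_{-k}^{-1}$, absent from [5], affects no subspace.

Let $B_k\in\mathbb R^{p_k\times d_k}$ satisfy $B_k^T\Omega_kB_k=I$, and write $B_{-k}=\bigotimes_{j=m,j\ne k}^1B_j$. The model is
$$Y\perp\!\!\!\perp\mathcal X\mid\mathcal C,\qquad \mathcal C=\mathcal X\times_1B_1^T\cdots\times_mB_m^T. \tag{1}$$
The target is the central tensor subspace $\bigotimes_{k=m}^1\mathrm{Span}(B_k)$. The mode-wise linearity condition of [5] is
$$\mathrm E(\mathbf X_{(k)}\mid B_k^T\mathbf X_{(k)})=\Omega_kB_kB_k^T\mathbf X_{(k)},\qquad k=1,\dots,m. \tag{2}$$
Since $\mathcal C$ is a function of $B_k^T\mathbf X_{(k)}$, (1) and (2) give
$$\mathrm E\{(I-\Omega_kB_kB_k^T)\mathbf X_{(k)}\mid B_k^T\mathbf X_{(k)},Y\}=0. \tag{3}$$

### 2.2. The two estimators

Divide an iid sample $(\mathcal X_i,Y_i)$, $i\le n$, into slices $J_1,\dots,J_H$ determined by $\mathbf Y=(Y_1,\dots,Y_n)$. Let $n_s=|J_s|$ and $\pi_s=n_s/n$, and let $s(i)$ be the slice of observation $i$. A bar with subscript $s$ denotes the average over $J_s$. Put
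$$\hat M=\sum_s\pi_s\mathrm{vec}(\bar{\mathcal X}_s)\mathrm{vec}(\bar{\mathcal X}_s)^T,\qquad \hat\Omega_k=n^{-1}\sum_iS_{ik}.$$
For full rank matrices $G_k\in\mathbb R^{p_k\times d_k}$, define
$$\Phi(G;M,D_1,\dots,D_m)=\mathrm{tr}\Big\{M\bigotimes_{k=m}^1G_k(G_k^TD_kG_k)^{-1}G_k^T\Big\}.$$
This depends on $G_k$ only through its span.

The least squares criterion of *tensor SIR* is equivalent to maximizing $\Phi(\cdot\,;\hat M,I,\dots,I)$. With maximizer $(\hat\Gamma_k)$, the estimate of $\mathrm{Span}(B_k)$ is $\mathrm{Span}(\hat\Omega_k^{-1}\hat\Gamma_k)$.

*Tensor SIR-K* applies the same criterion after multiplying each mode by $\hat\Omega_k^{-1/2}$, and then transforms back [5, Section 3.2]. Equivalently, its estimate $(\hat B_k)$ maximizes $\Phi(\cdot\,;\hat M,\hat\Omega_1,\dots,\hat\Omega_m)$.

Let $\Gamma_k$ be a semi-orthogonal basis of $\mathrm{Span}(\Omega_kB_k)$. We select bases of the estimated subspaces by
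$$B_k^T\Omega_k\hat B_k=I,\qquad \Gamma_k^T\hat\Gamma_k=I.$$
Corollary 1 below gives a normalization that involves no unknown quantity.

## 3. Large sample properties

### 3.1. Assumptions

The dimensions $p_k$ and the law of $(\mathcal X,Y)$ may depend on $n$. The integers $m,d_1,\dots,d_m$ and the constant $K$ do not.

**Assumption 1.** The eigenvalues of each $\Omega_k$ are at least $1/K$. There is a random variable $\xi\ge1$ with $\mathrm E\{\xi^4\log^3(e\xi)\}\le K$ such that, for every unit vector $v\in\mathbb R^u$,
$$\mathrm E\big[\exp\{(v^T\mathrm{vec}\,\mathcal X)^2/\xi^2\}\mid\xi,Y\big]\le2.$$

**Assumption 2.** With probability tending to one, $\min_sn_s\ge c$, where $c=c_n\to\infty$.

**Assumption 3.** Let $g_i=\mathrm E(\mathcal C_i\mid Y_i)$. There is a function $\tilde Y$ of $Y$ such that $\nu=\mathrm E(\mathcal C\mid\tilde Y)$ satisfies
$$n^{-1}\sum_i\|\bar g_{s(i)}-\nu_i\|_F^2\to0\quad\text{in probability}, \tag{4}$$
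and the eigenvalues of each $\Lambda_k=\mathrm E(\nu_{(k)}\nu_{(k)}^T)$ are at least $1/K$.

For a fixed law, the tail condition follows from the moment assumption of [5] by taking $\xi=1+2\|\mathcal X\|_F$. In growing dimension it holds for normal predictors with bounded covariance spectrum, with $\xi$ a multiple of $1+\|\mathrm E(\mathcal X\mid\mathcal C)\|_F$. It also holds for their scale mixtures when the scale has a bounded moment of order greater than four.

The eigenvalues of $\Lambda_k$ may be tied. Condition (4) needs no smoothness, as the next proposition shows.

**Proposition 1.** *Under Assumption 1, condition (4) holds in each of the following cases.*

(i) *The slices are the categories of $Y$, and $\tilde Y=Y$.*

(ii) *The law of $(\mathcal C,Y)$ does not depend on $n$, the slices consist of consecutive order statistics with $\max_sn_s=o(n)$, and $\tilde Y=Y$.*

(iii) *$Y$ is continuous, there is a fixed number of equal slices of consecutive order statistics, and $\tilde Y$ is the corresponding population quantile class.*

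### 3.2. Kronecker tensor SIR

Define the mean zero random matrices
$$\psi_k=(\Omega_k^{-1}-B_kB_k^T)\big\{\mathbf X_{(k)}B_{-k}\,\nu_{(k)}^T\Lambda_k^{-1}-S_kB_k\big\}.$$

**Theorem 1.** *Suppose that (1), (2) and Assumptions 1–3 hold, and that $N=o(n)$. With probability tending to one, the subspaces estimated by tensor SIR-K are unique. For each $k$ and every deterministic sequence of matrices $A$ with $\|A\|_F\le1$,*
$$\langle A,\hat B_k-B_k\rangle=\frac1n\sum_{i=1}^n\langle A,\psi_{ik}\rangle+o_p(n^{-1/2}), \tag{5}$$
*and $\|\hat B_k-B_k\|_F=O_p(\sqrt{p_k/n})$.*

*If $A_1,\dots,A_m$ are such sequences and $\varsigma_n^2=\mathrm{var}(\sum_k\langle A_k,\psi_k\rangle)$ is bounded away from zero, then*
$$\sqrt n\,\varsigma_n^{-1}\sum_k\langle A_k,\hat B_k-B_k\rangle\to N(0,1)\quad\text{in distribution}.$$

The rate for mode $k$ involves only $p_k$. A mode of fixed size is therefore estimated at rate $\sqrt n$ even when other modes are nearly as long as the sample. Tensor SIR-K was proposed in [5] for Kronecker covariances and was expected to be biased otherwise. Theorem 1 shows that this restriction is asymptotically unnecessary.

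For inference, let $U\in\mathbb R^{p_k\times d_k}$ be known, with $\|U\|$ and $\|(U^TB_k)^{-1}\|$ bounded. The parameter $\vartheta=\langle A,B_k(U^TB_k)^{-1}\rangle$ depends only on $\mathrm{Span}(B_k)$. Let $\hat\vartheta$ be its plug-in estimate. Standard errors can be obtained by the familiar device of batching; see, for example, [8].

**Corollary 1.** *Under the conditions of Theorem 1, $\hat\vartheta-\vartheta$ has an expansion of the form (5), with influence function*
$$\big\langle A,\{I-B_k(U^TB_k)^{-1}U^T\}\psi_k(U^TB_k)^{-1}\big\rangle .$$
*Suppose that its variance is bounded away from zero. Divide the sample into a fixed number $L\ge2$ of equal groups, each sliced so that the conditions of Theorem 1 hold with the same $\tilde Y$. If $s_L$ is the sample standard deviation of the $L$ group estimates, then $\sqrt L(\hat\vartheta-\vartheta)/s_L$ converges in distribution to $t_{L-1}$.*

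The alternating algorithm of [5] maximizes $\Phi$ over one mode at a time. It starts from the leading eigenvectors of the unfolded slice means.

**Proposition 2.** *Under the conditions of Theorem 1 there is a constant $\rho>0$ for which the following holds with probability tending to one. The alternating algorithm for tensor SIR-K converges to the global maximizer from every start whose projection matrices, on the original scale, are within $\rho$ of those onto $\mathrm{Span}(B_k)$. The start used in [5] has this property if $p+\max_ku_{-k}=o(c)$.*

For matrices with $c$ of order $n$, the last condition follows from $N=o(n)$.

### 3.3. Tensor SIR

For the unstandardized estimator, put $h=\mathrm E(\mathcal X\mid\tilde Y)$ and
$$\varphi_k=(I-\Gamma_k\Gamma_k^T)\mathbf X_{(k)}h_{(k)}^T\Gamma_k\{\Gamma_k^T\mathrm E(h_{(k)}h_{(k)}^T)\Gamma_k\}^{-1}.$$

**Theorem 2.** *Suppose that (1), (2) and Assumptions 1–3 hold, and that $p^2+\sqrt n=o(c)$. Then the expansion (5) and the normal limit of Theorem 1 hold for $\hat\Gamma_k-\Gamma_k$, with $\varphi_k$ in place of $\psi_k$. They also hold for $\hat\Omega_k^{-1}\hat\Gamma_k-\Omega_k^{-1}\Gamma_k$, with $\psi_k$ replaced by*
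$$\Omega_k^{-1}\{\varphi_k-(S_k-\Omega_k)\Omega_k^{-1}\Gamma_k\}.$$

Here the slices must be much larger than $\sqrt n$, whereas [5] requires them to be much smaller. The next section explains why.

## 4. Limits of the normal approximation

Write $e_j$ for the $j$-th coordinate vector.

**Proposition 3.** *Let $\mathbf X$ be $2\times p$ with independent $N(0,\Omega)$ columns, where $\Omega$ has unit diagonal and off-diagonal entry $1/2$. In each case below, the tensor SIR estimate of $\mathrm{Span}(B_1)=\mathrm{Span}(e_1)$ is not $\sqrt n$ consistent.*

(i) *$p=2$, $Y=X_{11}+\varepsilon$ with independent standard normal $\varepsilon$, and the slices have equal size $c\to\infty$ with $c=o(\sqrt n)$. The error has exact order $1/c$.*

(ii) *$Y=\mathrm{sign}(X_{11})$, the slices are the two categories, $\sqrt n=o(p)$ and $p=o(n)$. The error has exact order $p/n$.*

With $c$ a small power of $n$, case (i) satisfies all the assumptions of Theorems 1 and 2 in [5], and so contradicts them. Lemma 4 of [5] is adapted from [25], where within-slice covariances have divisor $c-1$. The matrix $\hat M$ corresponds to divisor $c$, and the difference is not negligible. By Theorem 1, tensor SIR-K is asymptotically normal in both cases.

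Tensor SIR-K has limits of its own.

**Theorem 3.** *Let $d_1=\dots=d_m=1$, and let the dimensions be given sequences. All models below satisfy (1), (2) and Assumptions 1–3. In (i) and (ii), $Y$ is binary and is sliced by category, with $c=n/3$.*

(i) *If $p/n\not\to0$, then for every estimator there is a sequence of models in which it is inconsistent.*

(ii) *Suppose that $p=p_1=o(n)$ and $q=u_{-1}=o(p)$. There is a sequence of models in which the remainder in (5), for $k=1$ and $A=e_2$, equals*
$$-\{1+o(1)\}\frac{p(q+1)}{8\sqrt3\,nq^{3/2}}+o_p(n^{-1/2}).$$

(iii) *Suppose that $u\ge p^2$ and $p=o(n)$, and that there are $H\ge2$ equal slices of size $c\to\infty$. If $p^2/(nc\log^3H)\to\infty$, there is a sequence of models in which tensor SIR-K is inconsistent.*

Suppose that $p=o(n)$ but $p^3/(un)\not\to0$. Along a subsequence we then have $q=o(p)$, and the bias in (ii) is at least of order $n^{-1/2}$. Hence, for binary responses with $c=n/3$, the condition $N=o(n)$ is *necessary and sufficient* for tensor SIR-K to be consistent and to satisfy (5) throughout the model. Part (i) is the usual information bound (compare [15]) and is included for completeness.

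## 5. Connections with other work

### 5.1. Sufficient dimension reduction

Kapla and Bura [9] proved asymptotic normality of maximum likelihood reductions in a parametric tensor model with Kronecker structure. Lin et al. [14] obtained convergence rates for nonlinear tensor reductions. We know of no earlier limit distribution for tensor SIR, in either form, with growing dimensions.

For $m=1$, the threshold $p=o(\sqrt n)$ in Theorems 1 and 3 matches the known barrier for misspecified least squares [3]. The term $p^3/u$ describes how the other modes remove this barrier.

### 5.2. Inference for low-rank tensors

Xia et al. [21] showed that low-rank tensor estimates can be asymptotically normal without debiasing under Gaussian noise. Agterberg and Zhang [1] treated three-mode tensors with comparable dimensions and independent heteroskedastic sub-Gaussian noise. Their signal condition corresponds to $n\gtrsim p^{3/2}\log p$ for a sample mean. Debiased procedures were developed by Xu et al. [22] and, for tensor completion, by Ma and Xia [17].

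These models differ from ours, and Theorem 1 does not contain their results; for example, [1] allows growing ranks. Theorem 1, on the other hand, allows dependent entries, heavy tails, an estimated standardization and many slices. For balanced tensors and $c$ of order $n$, it reaches the consistency threshold $p=o(n)$ with no logarithmic loss.

### 5.3. The method of proof

Treating the mean and the fluctuation of a spectral remainder separately follows Koltchinskii and Lounici [11]. Fan et al. [6] used an exact sign symmetry of the data to show unbiasedness of empirical eigenspaces. Our data have no such symmetry. We use only the moment identities implied by (3), through Lindeberg's replacement method in the form of [4]. Lemma 1 uses the classical "$2n+1$ rule" of variational perturbation theory.

## 6. Discussion

Standardizing before the tensor decomposition widens the range of valid inference from $p^2+\sqrt n=o(c)$ to $N=o(n)$ with $c\to\infty$. This is an asymptotic comparison with $\Lambda_k$ bounded below. Standardization can make $\Lambda_k$ small, so the comparison does not conflict with the finite sample results in [5].

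Our statements concern the estimated subspaces, and not individual eigenvectors within them. For $m\ge3$, Proposition 2 supplies a start in only part of the range of Theorem 1. Computational lower bounds for tensor SVD [23] suggest that some gap is unavoidable. The example in Theorem 3(iii) has heavy tails, and the term $p^2/c$ may be improvable under lighter ones.

## Appendix

Constants $C$ depend only on $m$, the $d_k$ and $K$. We write $\delta_n$ for deterministic null sequences with $\delta_n\ge n^{-1/4}$. Both may change between occurrences. Standard facts about sub-Gaussian variables, Bernstein's inequality and nets are taken from [20].

### A.1. A perturbation lemma

Let $\mathcal V$ be the set of Kronecker products of $m$ unit vectors. For $x\in\mathbb R^u$, put $\|x\|_\circ=\sup_{v\in\mathcal V}v^Tx$. For a tuple $W=(M,D_1,\dots,D_m)$ of symmetric matrices, put
$$\|M\|_\circ=\sup_{v,v'\in\mathcal V}v^TMv',\qquad \|W\|=\|M\|_\circ+\sum_k\|D_k\|.$$

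Let the $\beta_k$ be semi-orthogonal, with $Q_k=I-\beta_k\beta_k^T$ and $\beta=\bigotimes_{k=m}^1\beta_k$. Let $\nu$ be any random core whose matrices $\Lambda_k$ have eigenvalues in $[1/C,C]$. Put
$$\Xi=\mathrm E\{\mathrm{vec}(\nu)\mathrm{vec}(\nu)^T\},\qquad M_0=\beta\Xi\beta^T,\qquad W_0=(M_0,I,\dots,I).$$
We use coordinates $G_k=\beta_k+\theta_k$ with $\beta_k^T\theta_k=0$. The tuples $\theta$ form a Euclidean space $\Theta$.

For $\eta=(\theta,w)\in\Theta^2$, let $\mathcal R_j(\eta)$ list the columns of $\beta_j+\theta_j$ and of $w_j$. Let $\mathcal R(\eta)$ list their Kronecker products, with one factor from each mode. For $V=(M,D_1,\dots,D_m)$, let $\mathcal K_\eta V$ be the vector of all numbers $r^TMr'$ with $r,r'\in\mathcal R(\eta)$ and $r^TD_jr'$ with $r,r'\in\mathcal R_j(\eta)$. Its length is bounded. Define the seminorm
$$|V|_\eta=\sum_{r\in\mathcal R(\eta)}\|Mr\|_\circ+\sum_j\sum_{r\in\mathcal R_j(\eta)}\|D_jr\|.$$
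For bounded $\eta$, we have $|V|_\eta\le C\|V\|$, and all $\eta$-derivatives of $\mathcal K_\eta V$ are bounded by $C\|V\|$. A first derivative alters only one of $r,r'$, so
$$\|\mathcal K_\eta V\|+\|\partial_\eta\mathcal K_\eta V\|\le C|V|_\eta. \tag{A.1}$$

**Lemma 1.** *There is a constant $\epsilon>0$ such that the following hold on $\mathcal N=\{W:\|W-W_0\|\le\epsilon\}$.*

(i) *The maximizing subspaces of $\Phi(\cdot\,;W)$ are unique. Their coordinate $\theta(W)$ has bounded derivatives up to order three, and $\theta(W_0)=0$. For $V=(xx^T,D_1,\dots,D_m)$, with $x_{(k)}$ the unfolding of $x$,*
$$\theta_k'(W_0)V=Q_k\{x_{(k)}\beta_{-k}\beta_{-k}^Tx_{(k)}^T\beta_k\Lambda_k^{-1}-D_k\beta_k\}. \tag{A.2}$$

(ii) *Fix $k$ and $A$ with $\|A\|_F\le1$, and let $F(W)=\langle A,\theta_k(W)\rangle$. There are bounded Lipschitz maps $\eta(W)=(\theta(W),w(W))$ and $\ell(W)$ such that $F'(W)V=\ell(W)^T\mathcal K_{\eta(W)}V$. With $|\cdot|=|\cdot|_{\eta(W)}$,*
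$$|F''(W)[V,V']|\le C|V||V'|.$$
*If also $W+V\in\mathcal N$, then $\|\eta(W+V)-\eta(W)\|\le C|V|$ and*
$$\big|F(W+V)-F(W)-F'(W)V-\tfrac12F''(W)[V,V]\big|\le C\|V\||V|^2.$$

**Proof.** (i) Let $P_{G_j}$ be the projection onto $\mathrm{Span}(G_j)$. Uniformly in $G$, and for each $j$,
$$\begin{aligned}|\Phi(G;W)-\Phi(G;W_0)|&\le C\|W-W_0\|,\\ \Phi(G;W_0)&\le\mathrm{tr}\,\Xi-C^{-1}\|(I-P_{G_j})\beta_j\|_F^2 .\end{aligned}\tag{A.3}$$
Since $\Phi(\beta;W_0)=\mathrm{tr}\,\Xi$, every maximizer has $\|\theta\|\le C\sqrt\epsilon$.

In coordinates, $\Phi$ is a fixed rational function of $\mathcal K_\eta W$ with denominators bounded away from zero. Its derivatives therefore have dimension-free bounds. Moreover,
$$\Phi(\beta+\theta;W_0)=\mathrm{tr}\Big\{\Xi\bigotimes_j(I+\theta_j^T\theta_j)^{-1}\Big\}=\mathrm{tr}\,\Xi-\sum_j\mathrm{tr}(\theta_j\Lambda_j\theta_j^T)+O(\|\theta\|^4).$$
For small $\epsilon$, it follows that $\Phi$ is uniformly strongly concave on a fixed ball containing all maximizers. The implicit function theorem gives uniqueness and the derivative bounds. At $(0,W_0)$, the derivative in direction $V$ of the $\theta_k$-gradient is the right side of (A.2) times $2\Lambda_k$. This proves (A.2).

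(ii) Put
$$\mathcal L(\eta;W)=\langle A,\theta_k\rangle+\partial_\theta\Phi(\beta+\theta;W)[w].$$
The second term is again a fixed rational function of $\mathcal K_\eta W$. Define $w(W)$ by $\partial_\theta\mathcal L=0$ at $\theta(W)$. Then $\eta(W)$ is a critical point of $\mathcal L$, and $F(W)=\mathcal L(\eta(W);W)$. Hence $F'=\partial_W\mathcal L$, which has the stated form.

The Hessian $\partial_\eta^2\mathcal L$ has off-diagonal blocks $\partial_\theta^2\Phi$ and one zero diagonal block, so its inverse is bounded. By (A.1),
$$\eta'(W)V=-(\partial_\eta^2\mathcal L)^{-1}\partial_\eta\partial_W\mathcal L[V]\quad\text{satisfies}\quad\|\eta'(W)V\|\le C|V|. \tag{A.4}$$
Thus $t\mapsto|V|_{\eta(W+tV)}$ has derivative at most $C\|V\|$ times itself. By Gronwall's inequality it is at most $C|V|$ on $[0,1]$. Integrating (A.4) gives the bound on the increment of $\eta$.

Let $\mathsf v=(\eta'(W)V,V)$. Since $\partial_\eta\mathcal L$ vanishes identically along $\eta(W)$, the terms involving $\eta''$ and $\eta'''$ cancel, and
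$$F''[V,V]=\mathcal L''[\mathsf v,\mathsf v],\qquad F'''[V,V,V]=\mathcal L'''[\mathsf v,\mathsf v,\mathsf v]. \tag{A.5}$$
Along the straight line with direction $\mathsf v$, the first three derivatives of $\mathcal K_\eta W$ are $O(|V|)$, $O(|V|^2)$ and $O(\|V\||V|^2)$, by (A.1) and (A.4). The two quantities in (A.5) are therefore $O(|V|^2)$ and $O(\|V\||V|^2)$. Polarization and Taylor's formula finish the proof. □

We set $F$, $F'$, $F''$, $\ell$ and $\eta$ equal to zero outside $\mathcal N$.

### A.2. Reflection and concentration

Sections A.2 and A.3 assume the conditions of Theorem 1. Take $\beta_j=\Omega_j^{1/2}B_j$ and the core $\nu$ of Assumption 3. Put
$$z_i=\mathrm{vec}(\mathcal X_i\times_1\Omega_1^{-1/2}\cdots\times_m\Omega_m^{-1/2}),\qquad D_{ij}=\Omega_j^{-1/2}S_{ij}\Omega_j^{-1/2},$$
and $\omega_i=(z_i,D_{i1},\dots,D_{im})$. Any sample of such tuples defines
$$W=\Big(\sum_s\pi_s\bar z_s\bar z_s^T,\ n^{-1}\sum_iD_{i1},\dots,n^{-1}\sum_iD_{im}\Big).$$
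For the observed sample, a change of variables in $\Phi$ gives $\hat B_k-B_k=\Omega_k^{-1/2}\theta_k(W)$ when $W\in\mathcal N$.

**The reflection.** Fix $k$ and let $T=I-2Q_k$. Let $\mathcal T$ act on $\omega_i$ by multiplying mode $k$ of $z_i$ by $T$ and replacing $D_{ik}$ by $TD_{ik}T$. The other $D_{ij}$ are unchanged.

The induced map on $W$ is a linear isometry that fixes $W_0$. Since $T(\beta_k+\theta_k)=\beta_k-\theta_k$, uniqueness gives
$$F(\mathcal TW)=-F(W). \tag{A.6}$$
By (3), $Q_kz_{i(k)}$ has mean zero given $(\beta_k^Tz_{i(k)},Y_i)$. It follows that $Q_k\mathrm E(D_{ik}\mid Y_i)\beta_k=0$, and that
$$\mathrm E\{(z_i,z_iz_i^T,D_{i1},\dots,D_{im})\mid Y_i\}\ \text{ is unchanged by }\mathcal T. \tag{A.7}$$
Using (3) in every mode also gives $\mathrm E(\bar z_s\mid\mathbf Y)=\gamma_s$, where $\gamma_s=\beta\,\mathrm{vec}(\bar g_s)$.

**Tail bounds.** Let $\mathcal F$ be generated by all the $(\xi_i,Y_i)$, and put $a=1+p^2/u$. Given $\mathcal F$, the $\omega_i$ are independent. The vector $z_i$ is sub-Gaussian with parameter $C\xi_i$. For unit $r$, the variable $r^TD_{ij}r$ is sub-exponential with parameter $C\xi_i^2$. By net arguments, with conditional probability at least $1-e^{-t}$,
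$$\|z_i\|_\circ^2\le C\xi_i^2(p+t),\qquad \|D_{ij}\|\le C\xi_i^2(1+p_j/u_{-j}+t)\le C\xi_i^2(a+t). \tag{A.8}$$
The same statements hold for $\mathcal T\omega_i$.

**Truncation.** Let $\tau=n^{1/4}/\sqrt{\log n}$. Assumption 1 gives
$$n\Pr(\xi>\tau)\to0,\qquad \mathrm E(\xi^21_{\{\xi>\tau\}})=o(n^{-1/2}). \tag{A.9}$$
The *truncated sample* consists of the $\omega_i1_{\{\xi_i\le\tau\}}$. It equals the observed sample with probability tending to one. A *modified sample* is obtained from it by reflecting the first $t$ observations, for some $0\le t\le n$, and possibly setting one observation to zero. There are at most $(n+1)^2$ modified samples. Put
$$\zeta_i=\min(\xi_i,\tau),\qquad \sigma_s^2=n_s^{-1}\sum_{i\in J_s}\zeta_i^2.$$

Let $\mathcal Y$ be the event, determined by $\mathbf Y$, that
$$\min_sn_s\ge c,\qquad n^{-1}\sum_i\mathrm E(\xi_i^4\mid Y_i)\le K+1,\qquad \Big\|\sum_s\pi_s\gamma_s\gamma_s^T-M_0\Big\|_F\le\delta_n.$$
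By Assumptions 1–3 and the weak law for uniformly integrable arrays, $\Pr(\mathcal Y)\to1$ for a suitable $\delta_n$. We call a probability *negligible* if it is $O(n^{-j})$ for every $j$.

**Lemma 2.** *There is an event $\mathcal G\in\mathcal F$, $\mathcal G\subset\mathcal Y$, with $\Pr(\mathcal Y\setminus\mathcal G)$ negligible, on which*
$$\sum_i\sigma_{s(i)}^4\le\sum_i\zeta_i^4\le Cn,\qquad \max_s\,p\sigma_s^2/n\le C\sqrt{N/n}. \tag{A.10}$$
*Uniformly on $\mathcal G$, outside an event of negligible probability given $\mathcal F$, every modified sample satisfies $\|W-W_0\|\le\delta_n$. This remains true if the observations in any one slice are replaced by their conditional means given $\mathcal F$.*

**Proof.** Since $\zeta_i^4\le n/\log^2n$, Chernoff's bound gives $\sum_i\zeta_i^4\le(2K+1)n$ outside probability $e^{-\log^2n}$. On $\mathcal Y$, this implies (A.10), as well as $\sum_s\sigma_s^2\le Cn/c$ and $\max_s\sigma_s^2\le C\sqrt{n/c}$. By a union bound, it now suffices to treat one modified sample.

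*Conditional means.* The matrices $\mathrm E(D_{ij}\mid\mathcal F)$ are independent and have norms at most $C\zeta_i^2$. Apart from a zeroed observation, their expectations are $I+O(\tau^{-2})$. The matrix Bernstein inequality [19] shows that their average is within $Cn^{-1/4}$ of $I$, outside negligible probability.

Let $\mu_s=\mathrm E(\bar z_s\mid\mathcal F)$. Given $\mathbf Y$, the vector
$$Z=\big(\sqrt{\pi_s}\{\mu_s-\mathrm E(\mu_s\mid\mathbf Y)\}\big)_s$$
is a sum of independent centered terms of norm at most $b_0=C\tau/\sqrt n$. Its variance in any unit direction is at most $v_0=C\tau^2/n$. On $\mathcal Y$, we have $\mathrm E(\|Z\|^2\mid\mathbf Y)\le C/c$. Talagrand's inequality [10] states that
$$\|Z\|\le2\mathrm E(\|Z\|\mid\mathbf Y)+C(\sqrt{v_0t}+b_0t)$$
outside conditional probability $e^{-t}$. Take $t=\log^2n$.

Reflection does not change the means given $\mathbf Y$. Truncation and zeroing change them only by
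$$\sum_s\pi_s\|\mathrm E(\mu_s\mid\mathbf Y)-\gamma_s\|^2\le C\tau^{-2}.$$
So $\sum_s\pi_s\|\mu_s-\gamma_s\|^2\le\delta_n$ outside negligible probability on $\mathcal Y$. Let $\mathcal G$ be the part of $\mathcal Y$ on which all the preceding bounds hold.

*Fluctuations.* Condition on $\mathcal F$, and now let $t=Cp+\log^2n$. For fixed $v\in\mathcal V$, the terms $\pi_s\langle\bar z_s-\mu_s,v\rangle^2$ are independent and sub-exponential with parameters $C\sigma_s^2/n$. Bernstein's inequality, with a $1/(2m)$-net for each factor of $v$, gives
$$\sup_{v\in\mathcal V}\sum_s\pi_s\langle\bar z_s-\mu_s,v\rangle^2\le\frac Cn\Big(\sum_s\sigma_s^2+t\max_s\sigma_s^2\Big)\le C\Big(\frac1c+\frac t{\sqrt{nc}}\Big)\to0 \tag{A.11}$$
outside negligible probability. By Cauchy–Schwarz, the first component of $W$ is within $\delta_n$ of $M_0$.

Since $ap\le N$ and $a\le2p$, we have $at=o(n)$. Choose $L$ with $a/L\to0$ and $tL/n\to0$. Consider the terms $n^{-1}\{D_{ij}-\mathrm E(D_{ij}\mid\mathcal F)\}$.

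For those with $\zeta_i^2\le L$, Bernstein's inequality and a net bound the norm of their sum by $C(\sqrt{t/n}+tL/n)$. For the others, (A.8) and Bernstein's inequality bound the sum of the norms by
$$\frac Cn\Big(a\sum_{\zeta_i^2>L}\zeta_i^2+\tau^2\log^2n\Big)\le C\Big(\frac aL+\frac{\log n}{\sqrt n}\Big).$$
Both bounds tend to zero and hold outside negligible probability. All the fluctuation bounds remain valid when the terms of one slice are omitted. □

For an $\mathcal F$-measurable $x>0$, write $X\prec x$ if $\mathrm E(|X|^j\mid\mathcal F)\le C_jx^j$ on $\mathcal G$ for every $j$. These relations can be multiplied, by Hölder's inequality. All variables built from modified samples have moments bounded by powers of $n$, so events of negligible probability can be discarded.

If $r$ is bounded and independent of $\omega_i$ given $\mathcal F$, then for a truncated observation
$$\langle z_i,r\rangle\prec\zeta_i,\quad\|z_i\|_\circ\prec\zeta_i\sqrt p,\quad\|D_{ij}\|\prec a\zeta_i^2,\quad\|D_{ij}r\|\prec\sqrt a\,\zeta_i^2. \tag{A.12}$$
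The last bound follows from $\|Dr\|^2\le\|D\|\,r^TDr$. For an untruncated observation, the same bounds hold with $\xi_i$ in place of $\zeta_i$.

The next lemma controls the dependence between a slice mean and the fitted directions.

**Lemma 3.** *Let $W^-$ come from a modified sample. Let $y$ be its mean in slice $s$, and write $\sigma=\sigma_s$. For corresponding members $r\in\mathcal R(\eta(W^-))$ and $r_0\in\mathcal R(\eta(W_0))$,*
$$\|y\|_\circ\prec\sigma(1+\sqrt{p/c}),\qquad\langle y,r_0\rangle\prec\sigma,\qquad\langle y,r-r_0\rangle\prec\delta_n\sigma.$$

**Proof.** Write $y=\mu+x$, where $\mu=\mathrm E(y\mid\mathcal F)$. Then $\|\mu\|\le C\sigma$. The vector $x$ is conditionally sub-Gaussian with parameter $C\sigma/\sqrt{n_s}$, so $\|x\|_\circ\prec\sigma\sqrt{p/n_s}$. This gives the first two claims. By Lemmas 1 and 2, $\|r-r_0\|\prec\delta_n$. It remains to show that $\langle x,r\rangle\prec\delta_n\sigma$.

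Let $W^*$ be obtained by replacing the observations in slice $s$ by their conditional means. Let $r^*$ be the corresponding member of $\mathcal R(\eta(W^*))$. Given $\mathcal F$, $W^*$ is independent of slice $s$. The difference $V=W^--W^*$ has components
$$\pi_s(x\mu^T+\mu x^T+xx^T),\qquad n^{-1}\sum_{i\in J_s}\{D_{ij}-\mathrm E(D_{ij}\mid\mathcal F)\}.$$
Apply the Marcinkiewicz–Zygmund inequality in Euclidean space, together with (A.10) and (A.12), to the second kind of component. We obtain
$$|V|_{\eta(W^*)}\prec\pi_s\sigma^2\sqrt{p/n_s}+\sqrt{a/n}.$$
By Lemma 1(ii), $r-r^*$ is a sum of $m$ Kronecker products, each of norm at most $C|V|_{\eta(W^*)}$. Therefore
$$|\langle x,r\rangle|\le|\langle x,r^*\rangle|+C\|x\|_\circ|V|_{\eta(W^*)}\prec\sigma\big(c^{-1/2}+p\sigma^2/n+\sqrt{ap/n}\big).$$
The last factor is at most $\delta_n$ by (A.10). □

### A.3. The remainder

**Lemma 4.** *Let $R(W)=F(W)-F'(W_0)W$, evaluated at the truncated sample. Uniformly over $\mathbf Y$-measurable $A$ with $\|A\|_F\le1$,*
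$$\mathrm E\{1_{\mathcal Y}\mathrm{var}(R\mid\mathbf Y)\}\le\delta_nn^{-1},\qquad\mathrm E\{1_{\mathcal Y}|\mathrm E(R\mid\mathbf Y)|\}\le\delta_nn^{-1/2}.$$

**Proof.** Let $W^-$ come from a modified sample in which observation $i$ is zero. Let $y$ be its mean in slice $s=s(i)$. Inserting $\omega=(z,D_1,\dots,D_m)$ at position $i$ adds $V(\omega)=V_1+V_2$ to $W^-$, where
$$V_1=n^{-1}(zy^T+yz^T,0,\dots,0),\qquad V_2=n^{-1}(n_s^{-1}zz^T,D_1,\dots,D_m).$$

Take $\omega$ to be the truncated observation $i$ or its reflection. Write $\zeta=\zeta_i$, $\sigma=\sigma_s$ and $|\cdot|=|\cdot|_{\eta(W^-)}$. Put $b=a+p/c$, so that $pb=N$ and $b\le\sqrt{3N}$. Lemma 3 and (A.12) give
$$|V_1|\prec\frac{\zeta\sigma\sqrt p}n,\quad\|V_1\|\prec\frac{\zeta\sigma\sqrt N}n,\quad|V_2|\prec\frac{\zeta^2\sqrt b}n,\quad\|V_2\|\prec\frac{\zeta^2b}n. \tag{A.13}$$

The entries of $\mathcal K_{\eta(W^-)}V$ are sums of terms of the forms
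$$n^{-1}\langle z,r\rangle\langle y,r'\rangle,\qquad (nn_s)^{-1}\langle z,r\rangle\langle z,r'\rangle,\qquad n^{-1}r^TD_jr'.$$
Given $\mathcal F$, the vectors $r,r'$ are independent of $\omega$. They differ from their values at $W_0$ by $\prec\delta_n$. Lemmas 1(ii) and 3 therefore give
$$\{F'(W^-)-F'(W_0)\}V\prec\delta_n(\zeta\sigma+\zeta^2)/n. \tag{A.14}$$

*Variance.* By (A.10), (A.13) and $\zeta^2\le\sqrt n$, we have $|V|^2\prec\delta_n\zeta^2/n$. Lemma 1(ii) and (A.14) then yield
$$R(W^-+V)-R(W^-)\prec\delta_n(\zeta^2+\sigma^2)/n.$$
The Efron–Stein inequality [2, Chapter 3] bounds the variance of a function of independent variables by $\sum_i\mathrm E(R-R_i)^2$, whenever $R_i$ does not depend on the $i$-th variable. Apply it given $\mathbf Y$, with $R_i$ the value obtained by setting observation $i$ to zero. The first claim follows from (A.10).

*Mean.* By (A.6), $R(\mathcal TW)=-R(W)$. Reflecting the truncated observations one at a time gives
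$$2R(W)=\sum_i\big[R\{W_i^-+V(\omega_i)\}-R\{W_i^-+V(\mathcal T\omega_i)\}\big]. \tag{A.15}$$
In $W_i^-$, the first $i-1$ observations are reflected and the $i$-th is zero. Put
$$L_i(\omega)=\{F'(W_i^-)-F'(W_0)\}V(\omega)+\tfrac12F''(W_i^-)[V_1,V_1].$$
By Lemma 1(ii), (A.13) and $p\sigma^2/n\le C$, outside negligible probability,
$$\begin{aligned}|R(W_i^-+V)-R(W_i^-)-L_i(\omega)|&\le C\big(|V_1||V_2|+|V_2|^2+\|V\||V_1|^2\big)\\&\prec(\zeta^4+\sigma^4)\sqrt N/n^2.\end{aligned}$$
By (A.10), the sum over $i$ of the expectations of these errors on $\mathcal Y$ is $O(\sqrt N/n)=o(n^{-1/2})$.

The function $L_i$ is linear in $(z,zz^T,D_1,\dots,D_m)$. Its coefficients depend only on $\mathbf Y$ and the other observations. Let $\omega_i^0$ denote the untruncated observation. By (A.7), the variable $L_i(\omega_i^0)-L_i(\mathcal T\omega_i^0)$ has mean zero given $\mathbf Y$. Hence
$$\mathrm E\{L_i(\omega_i)-L_i(\mathcal T\omega_i)\mid\mathbf Y\}=-\mathrm E\big[\{L_i(\omega_i^0)-L_i(\mathcal T\omega_i^0)\}1_{\{\xi_i>\tau\}}\mid\mathbf Y\big].$$

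The bounds leading to (A.13) and (A.14) show that both terms on the right are $\prec(\xi_i\sigma+\xi_i^2)/n$. On $\{\xi_i>\tau\}$ we have $\sigma\le\xi_i$. Their total contribution on $\mathcal G$ is thus at most $C\mathrm E(\xi^21_{\{\xi>\tau\}})$, which is $o(n^{-1/2})$ by (A.9). The contribution of $\mathcal Y\setminus\mathcal G$ is negligible by Cauchy–Schwarz, since $\mathrm E\xi^4\le K$. This proves the second claim. □

### A.4. Proofs of the results in Section 3

**Proof of Theorem 1.** Uniqueness follows from Lemmas 1 and 2 and (A.9). For deterministic $A$, Lemma 4 gives $F(W)=F'(W_0)W+o_p(n^{-1/2})$ for the observed sample. By (A.2),
$$F'(W_0)W=n^{-1}\sum_i\big\{\langle\rho_i,(\bar{\mathcal C}_{s(i)})_{(k)}\rangle-\langle A,Q_kD_{ik}\beta_k\rangle\big\},$$
where $\rho_i=\Lambda_k^{-1}A^TQ_kz_{i(k)}\beta_{-k}$.

We replace $\bar{\mathcal C}_{s(i)}$ by $\nu_i$. Put
$$\Delta_i=\|\bar{\mathcal C}_{s(i)}-\nu_i\|_F,\qquad v_i=\mathrm E(\|\rho_i\|_F^2\mid\mathcal C_i,Y_i).$$
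Given all the $(\mathcal C_j,Y_j)$, the $\rho_i$ are independent and centered, by (3). So the replacement error has conditional second moment at most $n^{-2}\sum_iv_i\Delta_i^2$.

By Assumption 1, the $v_i^2$ are uniformly integrable, uniformly in $A$. Jensen's inequality gives $n^{-1}\sum_i\mathrm E\Delta_i^4\le C$. Also
$$\mathrm E\Big(1_{\mathcal Y}\sum_s\pi_s\|\bar{\mathcal C}_s-\bar g_s\|_F^2\Big)\le C/c.$$
Together with (4), these facts give $n^{-1}\sum_i\mathrm E(1_{\mathcal Y}\Delta_i^2)\to0$. For every $L>0$,
$$n^{-1}\sum_i\mathrm E(1_{\mathcal Y}v_i\Delta_i^2)\le Ln^{-1}\sum_i\mathrm E(1_{\mathcal Y}\Delta_i^2)+C\{\mathrm E(v_1^21_{\{v_1>L\}})\}^{1/2}.$$
Thus the replacement error has second moment $o(1/n)$ on $\mathcal Y$, uniformly in $A$. Multiplying by $\Omega_k^{-1/2}$, which has bounded norm, gives (5).

For the Frobenius bound, write $R=\langle A,\mathbf R\rangle$. Apply the mean bound of Lemma 4 with $A$ in the direction of $\mathrm E(\mathbf R\mid\mathbf Y)$. Sum its variance bound over an orthonormal basis. This gives $\|\mathbf R\|_F=o_p(\sqrt{p_k/n})$. Summing second moments in the same way shows that the linear part is $O_p(\sqrt{p_k/n})$.

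Finally, given $(\xi,Y)$, every moment norm of $\langle A,\psi_k\rangle$ is at most a constant times $\xi^2+\xi\|\nu\|_F$. Both $\xi^4$ and $\|\nu\|_F^4$ are uniformly integrable, and hence so is $\langle A,\psi_k\rangle^2$. The Lindeberg–Feller theorem gives the normal limit. □

**Proof of Corollary 1.** The estimate is a smooth function of the finitely many linear forms in $A^T\hat B_k$ and $U^T\hat B_k$. The delta method gives the expansion. The same expansion holds in each group. Hence $\hat\vartheta$ differs from the average of the group estimates by $o_p(n^{-1/2})$. The group estimates are independent and asymptotically normal with a common variance, which gives the $t$ limit. □

**Proof of Proposition 1.** Case (i) is immediate.

For (ii), approximate $\mathrm E(\mathcal C\mid Y)$ in $L^2$ by a function $f(Y)$ of finite total variation $V_f$. Slice averaging is a contraction in the empirical $L^2$ norm, and
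$$n^{-1}\sum_i\|\bar f_{s(i)}-f(Y_i)\|_F^2\le V_f^2\max_sn_s/n\to0.$$
Letting the approximation error tend to zero proves (4).

In (iii), all but $o_p(n)$ observations lie in the slice of their population class. The claim follows from Cauchy–Schwarz and the law of large numbers. □

**Proof of Proposition 2.** The criterion increases at every update. By (A.3), if $\rho$ and $\|W-W_0\|$ are small, all iterates remain in the ball on which $\Phi$ is strongly concave. An update of length $t$ then gains at least $t^2/C$, so the step lengths tend to zero. Each block gradient vanishes just after its update, so the whole gradient tends to zero. Strong concavity gives convergence to $\theta(W)$.

For the start, condition on $\mathcal F$ and use a net for each unfolding. This gives
$$\sum_s\pi_s\|(\bar z_s-\gamma_s)_{(k)}\|^2=O_p\{(p_k+u_{-k})/c\}=o_p(1).$$
Also $\|\hat\Omega_j-\Omega_j\|=o_p(1)$ for all $j$, by Lemma 2. The matrix used for the start is therefore $\beta_k\Lambda_k\beta_k^T+o_p(1)$ in operator norm. Its leading eigenspace is consistent by the Davis–Kahan theorem. □

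**Proof of Theorem 2.** Here $N\le3p^2=o(n)$. Put
$$h_s=\mathrm E(\mathrm{vec}\,\bar{\mathcal X}_s\mid\mathbf Y),\qquad x_s=\mathrm{vec}\,\bar{\mathcal X}_s-h_s,\qquad \bar M=\sum_s\pi_sh_sh_s^T.$$
The second moment bound for $Z$ and inequality (A.11) also apply without truncation, because $\sum_i\xi_i^4=O_p(n)$. They give
$$\sup_{v\in\mathcal V}\sum_s\pi_s\langle x_s,v\rangle^2=O_p\Big(\frac1c+\frac{p+\log^2n}{\sqrt{nc}}\Big)=o_p(n^{-1/2}).$$

Apply Lemma 1(i) with $\beta_k=\Gamma_k$ and $W_0=(\bar M,I,\dots,I)$. Its eigenvalue condition holds with probability tending to one, by Assumption 3. Taylor's formula and (A.2) yield, in Frobenius norm,
$$\hat\Gamma_k-\Gamma_k=(I-\Gamma_k\Gamma_k^T)\sum_s\pi_s\bar{\mathbf X}_{s(k)}h_{s(k)}^T\Gamma_k\bar\Lambda_k^{-1}+o_p(n^{-1/2}),$$
where $\bar\Lambda_k=\Gamma_k^T\sum_s\pi_sh_{s(k)}h_{s(k)}^T\Gamma_k$.

By (3), $(I-\Gamma_k\Gamma_k^T)\mathbf X_{(k)}$ is centered given $(\mathcal C,Y)$. The replacement argument in the proof of Theorem 1 and the law of large numbers now give the expansion with $\varphi_k$. They also give $\|\hat\Gamma_k-\Gamma_k\|_F=O_p(\sqrt{p/n})$.

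Next, $\hat\Omega_k^{-1}\hat\Gamma_k-\Omega_k^{-1}\Gamma_k=\hat\Omega_k^{-1}\Delta$, where
$$\Delta=\hat\Gamma_k-\Gamma_k-(\hat\Omega_k-\Omega_k)\Omega_k^{-1}\Gamma_k.$$
By (A.12) and Lemma 2,
$$\|\Delta\|_F=O_p(\sqrt{p/n}),\qquad\|(\hat\Omega_k^{-1}-\Omega_k^{-1})A\|_F=O_p(\sqrt{a/n}).$$
The product is $o_p(n^{-1/2})$, which gives the second expansion. The normal limits follow as before. □

### A.5. Proofs of the results in Section 4

**Proof of Proposition 3.** We have $\Gamma_1=(2,1)^T/\sqrt5$ and $\Gamma_2=e_1$. Put $r=(-1,2)^T/\sqrt5$. Then $r^T\Gamma_1=0$ and $r^T\Omega\Gamma_1=3/10$. Since $\hat\Omega_1-\Omega=O_p(n^{-1/2})$, it suffices to find the order of $r^T\hat\Gamma_1$.

(i) Let $\gamma=e_1\otimes\Gamma_1$. The residual $\mathrm{vec}\{\mathbf X-\mathrm E(\mathbf X\mid Y)\}$ is normal and independent of $Y$. Its covariance is $I\otimes\Omega-\lambda\gamma\gamma^T$ for some $\lambda>0$. Expanding the slice means gives
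$$\hat M=\lambda_n\gamma\gamma^T+c^{-1}(I\otimes\Omega)+O_p(n^{-1/2}),$$
where $\lambda_n\to\lambda$ in probability. Rescaling $\hat M$ by $\lambda/\lambda_n$ does not change the estimate. By (A.2), $c\,r^T\hat\Gamma_1\to3/(10\lambda)$ in probability.

(ii) Write $\bar{\mathbf X}_s=\mu_s\Gamma_1e_1^T+E_s$, where $\mu_s=\pm\mu$ and $E_s$ is centered given $\mathbf Y$. Put $t=\sqrt{p/n}$ and $E=\sum_s\pi_sE_s/\mu_s$. Then $\|E_s\|=O_p(t)$. Lemma 1(i) gives $\hat\Gamma_1=\Gamma_1+O_p(t)$ and
$$\hat\Gamma_2=e_1+(I-e_1e_1^T)E^T\Gamma_1+O_p(t^2).$$
Substitute these in the stationarity equation
$$\hat\Gamma_1\propto\sum_s\pi_s(\hat\Gamma_1^T\bar{\mathbf X}_s\hat\Gamma_2)\bar{\mathbf X}_s\hat\Gamma_2.$$
The result is
$$r^T\hat\Gamma_1=r^TE(I-e_1e_1^T)E^T\Gamma_1+O_p(n^{-1/2}+t^3).$$
The last $p-1$ columns of $E$ are independent $N\{0,\Omega/(n\mu^2)\}$. Thus $(n/p)\,r^T\hat\Gamma_1\to3/(10\mu^2)$ in probability. □

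**Proof of Theorem 3.** We may take $p_1=p$.

(i) Let $Y$ be a random sign. Let $\mathcal X$ be $Y$ times the outer product of $b,e_1,\dots,e_1$, plus standard normal noise. The assumptions hold uniformly over unit vectors $b$.

Pass to a subsequence with $p\ge\kappa n$. Take $b=\sqrt{1-\rho^2}\,e_1+\rho w$, where $w$ ranges over $e^{p/C}$ unit vectors orthogonal to $e_1$ with mutual distances at least $1/2$. The Kullback–Leibler divergences between the samples are at most $2n\rho^2$. For a small constant $\rho$, Fano's inequality shows that any estimator errs by a fixed amount with probability at least $1/2$ for some $b$.

(ii) *The model.* Let $\mathcal C$ be uniform on $[-\sqrt3,\sqrt3]$. Put $Y=\mathrm{sign}(\mathcal C)$ and $\phi=Y-\sqrt3\,\mathcal C/2$. Then
$$|\phi|\le1,\qquad\mathrm E(Y\phi\mid Y)=1/4,\qquad\mathrm E(\mathcal C\phi\mid Y)=0. \tag{A.16}$$
Define the $p\times q$ matrix $X=\mathbf X_{(1)}$ as follows. Set $X_{11}=\mathcal C$, and let the other entries of the first two rows be independent random signs. Call these rows $x^T$ and $\varepsilon^T$. Given them, let the remaining rows be independent $N(0,\Sigma)$, where
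$$\Sigma=I_q+\frac{\phi}{4\sqrt q}(\varepsilon e_1^T+e_1\varepsilon^T).$$

The entries of $X$ are uncorrelated with unit variance, so $\Omega_k=I$. Take $B_k=e_1$. Condition (2) holds for $k=1$, since the other rows are centered given the first. For $k\ge2$, it holds because the law is invariant under changing the signs of all entries whose $k$-th index exceeds one. Assumption 1 holds with constant $\xi$. Finally, $\nu=\sqrt3Y/2$ and $\Lambda_k=3/4$.

*Reduction to a second derivative.* No truncation is needed. Lemma 2 holds under $p=o(n)$ alone, because its terms with $\zeta_i^2>L$ are absent for a constant $L$. Lemma 3 follows directly from $\|y-\nu_i\beta\|_\circ\prec\delta_n$. Thus (A.14) holds, and
$$|V_1|+\|V_1\|\prec\sqrt p/n,\qquad|V_2|\prec\sqrt a/n,\qquad\|V_2\|\prec a/n.$$
Since $|V|^2\prec p/n^2=o(1/n)$, the variance bound of Lemma 4 remains valid. So does the replacement of $\bar{\mathcal C}_{s(i)}$ by $\nu_i$ in the proof of Theorem 1. It remains to compute $\mathrm E(R\mid\mathbf Y)$ on $\mathcal Y$.

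In (A.15), keep all second order terms. The third order errors sum to
$$O\{(\sqrt p+a)p/n^2\}=o(\sqrt{ap}/n).$$
The terms $L_i$ cancel in conditional mean. What remains is $F''(W_i^-)[V_1,V_2]+\frac12F''(W_i^-)[V_2,V_2]$, minus its reflected counterpart.

In these terms, replace $W_i^-$ by $W_0$, replace $y$ by $\nu_i\beta$, and drop $zz^T$ from $V_2$. Each replacement costs $\prec\delta_n\sqrt{ap}/n^2$. Indeed, by (A.4) and (A.5), $F''(W)$ depends on its arguments only through $\mathcal K_\eta V$ and $\partial_\eta\mathcal K_\eta V$, with coefficients Lipschitz in $W$. For the matrices $D_j$ we use $\|D_j(r-r_0)\|\prec\delta_n\sqrt a$, and for the other components we use their norms.

The form $F''(W_0)$ changes sign under $\mathcal T$. Therefore, after these replacements,
$$\mathrm E(R\mid\mathbf Y)=\sum_i\mathrm E\big\{F''(W_0)[V_1,V_2]+\tfrac12F''(W_0)[V_2,V_2]\mid Y_i\big\}+o(\sqrt{ap}/n). \tag{A.17}$$

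*Evaluation.* Consider $W_0+ntV_1+nt'V_2$. Up to $O(t^2)$, its first component is $3/4$ times the outer square of $\beta+2tYz/\sqrt3$. For this rank one matrix, the stationarity equation is
$$G_1\propto(I+t'S_1)^{-1}\big(e_1+2tYXG_{-1}/\sqrt3\big),\qquad F=e_2^TG_1/e_1^TG_1.$$
For $j\ge2$ we have $p_j\le u_{-j}$. By (A.2) and (A.8), it follows that $\|\partial_{t'}G_{-1}\|\prec1$ at the origin. Also $\|e_2^TX\|=\sqrt q$. Differentiation at the origin gives
$$n^2F''(W_0)[V_1,V_2]+\tfrac2{\sqrt3}Ye_2^TS_1Xe_1\prec\sqrt q,\qquad \tfrac12n^2F''(W_0)[V_2,V_2]-e_2^TS_1^2e_1\prec1.$$

Given the first two rows, $X^TX$ has mean $xx^T+\varepsilon\varepsilon^T+(p-2)\Sigma$. Terms odd in $\varepsilon$ have mean zero. By (A.16),
$$\mathrm E(Ye_2^TS_1Xe_1\mid Y)=q^{-1}\mathrm E(Y\varepsilon^TX^TXe_1\mid Y)=\frac{(p-2)(q+1)}{16q^{3/2}},$$
$$\mathrm E(e_2^TS_1^2e_1\mid Y)=\frac{(p-2)(q+1)}{4q^{5/2}}\mathrm E(\mathcal C\phi\mid Y)=0.$$
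Since $q=o(p)$, we have $\sqrt q=o(p/\sqrt q)$ and $\sqrt{ap}\sim p/\sqrt q$. Substitution in (A.17) proves (ii).

(iii) The hypotheses force $H\to\infty$ and $p\to\infty$. Put $L=(H/\log^3H)^{1/2}$. Let $Y$ be uniform on $[-1,1]$, and let the first entry of $\mathcal X$ equal $Y$. Given $Y$, let the other entries be independent centered normal, with variance $L$ if $Y>1-4/H$ and variance one otherwise.

The assumptions hold with $B_k\propto e_1$, $\tilde Y=Y$, and $\xi$ a multiple of the conditional standard deviation. Since $u_{-k}\ge p$, Bernstein's inequality given $\mathbf Y$ and a net give $\|\hat\Omega_k-I\|=o_p(1)$. Hence the maximizer $\hat v=\bigotimes_k\hat v_k\in\mathcal V$ satisfies
$$\hat v^T\hat M\hat v=\{1+o_p(1)\}\|\hat M\|_\circ.$$

With probability tending to one, all members of the top slice have variance $L$. One mode-1 fiber of its mean shows that
$$\|\hat M\|_\circ\ge\{1+o_p(1)\}Lp/n\to\infty.$$
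On the other hand, $\beta^T\hat M\beta\le1$ for $\beta=\bigotimes_ke_1$. For any choice of signs of the $\hat v_k$, it follows that
$$(\hat v^T\hat M\hat v)^{1/2}\le1+\|\hat M\|_\circ^{1/2}\sum_k\|\hat v_k-e_1\|.$$
Thus $\sum_k\|\hat v_k-e_1\|\ge1-o_p(1)$ for every choice of signs, and the estimator is inconsistent. □

## References

[1] J. Agterberg, A. Zhang, Statistical inference for low-rank tensors: heteroskedasticity, subgaussianity, and applications, arXiv:2410.06381, 2024.

[2] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[3] W. Chang, A.K. Kuchibhotla, A. Rinaldo, Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$, arXiv:2307.00795, 2023.

[4] S. Chatterjee, A generalization of the Lindeberg principle, Ann. Probab. 34 (2006) 2061–2076.

[5] S. Ding, R.D. Cook, Tensor sliced inverse regression, J. Multivariate Anal. 133 (2015) 216–231.

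[6] J. Fan, D. Wang, K. Wang, Z. Zhu, Distributed estimation of principal eigenspaces, Ann. Statist. 47 (2019) 3009–3031.

[7] T. Hsing, R.J. Carroll, An asymptotic theory for sliced inverse regression, Ann. Statist. 20 (1992) 1040–1061.

[8] R. Ibragimov, U.K. Müller, t-statistic based correlation and heterogeneity robust inference, J. Bus. Econom. Statist. 28 (2010) 453–468.

[9] D. Kapla, E. Bura, Generalized multi-linear models for sufficient dimension reduction on tensor valued predictors, arXiv:2502.20216, 2025.

[10] T. Klein, E. Rio, Concentration around the mean for maxima of empirical processes, Ann. Probab. 33 (2005) 1060–1077.

[11] V. Koltchinskii, K. Lounici, Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance, Ann. Inst. Henri Poincaré Probab. Stat. 52 (2016) 1976–2013.

[12] B. Li, M.K. Kim, N. Altman, On dimension folding of matrix- or array-valued statistical objects, Ann. Statist. 38 (2010) 1094–1121.

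[13] K.C. Li, Sliced inverse regression for dimension reduction, J. Amer. Statist. Assoc. 86 (1991) 316–327.

[14] D. Lin, B. Li, L. Xue, Structure-preserving nonlinear sufficient dimension reduction for tensors, arXiv:2512.20057, 2025.

[15] Q. Lin, X. Li, D. Huang, J.S. Liu, On the optimality of sliced inverse regression in high dimensions, Ann. Statist. 49 (2021) 1–20.

[16] Q. Lin, Z. Zhao, J.S. Liu, On consistency and sparsity for sliced inverse regression in high dimensions, Ann. Statist. 46 (2018) 580–610.

[17] W. Ma, D. Xia, Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps, arXiv:2410.11225, 2024.

[18] R.M. Pfeiffer, L. Forzani, E. Bura, Sufficient dimension reduction for longitudinally measured predictors, Stat. Med. 31 (2012) 2414–2427.

[19] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

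[20] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[21] D. Xia, A.R. Zhang, Y. Zhou, Inference for low-rank tensors: no need to debias, Ann. Statist. 50 (2022) 1220–1245.

[22] K. Xu, E. Chen, Y. Han, Statistical inference for low-rank tensor models, arXiv:2501.16223, 2025.

[23] A. Zhang, D. Xia, Tensor SVD: statistical and computational limits, IEEE Trans. Inform. Theory 64 (2018) 7311–7338.

[24] L. Zhu, B. Miao, H. Peng, On sliced inverse regression with high-dimensional covariates, J. Amer. Statist. Assoc. 101 (2006) 630–643.

[25] L. Zhu, K.W. Ng, Asymptotics of sliced inverse regression, Statist. Sinica 5 (1995) 727–736.
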